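# A short proof of the tractability of min–max–min robust combinatorial optimization for $k\ge n+1$

Claude

*Autonomous unpublished manuscript*

**Abstract** In min–max–min robust optimization, $k$ solutions of a combinatorial problem in $n$ variables are prepared in advance, and the cheapest one is used when the costs become known. Buchheim and Kurtz showed that, for $k\ge n+1$ and a bounded convex uncertainty set, this problem can be solved to any prescribed accuracy in polynomial time, given linear optimization oracles for the feasible set and the uncertainty set. Their proof combines several deep consequences of the ellipsoid method. We give a self-contained proof that needs only elementary linear algebra, including the bounds on encoding lengths. The algorithm consists of one loop of rank-one updates, one least-squares correction, and Carathéodory's elimination step. The feasible set need not be full-dimensional.

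**Keywords** Robust optimization · $k$-Adaptability · Oracle algorithms

**Mathematics Subject Classification** 90C27 · 90C47

## 1 Introduction

Robust optimization judges a decision by its worst performance over a set of scenarios. A single decision may do badly by this standard, which led Bertsimas and Caramanis [1] and Hanasusanto et al. [12] to study models in which several alternatives are prepared. Buchheim and Kurtz [3] applied this idea to combinatorial problems

$$\min_{x\in X}\ c^\top x \tag{M}$$

with $X\subseteq\{0,1\}^n$. For an uncertainty set $U\subseteq\mathbb R^{n+1}$, they obtained the problem

$$\min_{x^{(1)},\dots,x^{(k)}\in X}\ \sup_{(c,c_0)\in U}\ \min_{i=1,\dots,k}\ c^\top x^{(i)}+c_0 . \tag{M$^3$}$$

Their main theorem [3, Theorem 3] concerns $k\ge n+1$ and a bounded convex set $U$ with a weak optimization oracle. It states that an oracle for (M) suffices to solve (M³) up to an additive error $\varepsilon$ in polynomial time, where the accuracy enters only through $\log(1/\varepsilon)$.

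The proof in [3] reformulates (M³) as a convex problem over $\operatorname{conv}(X)$ and then calls on four results of Grötschel et al. [10]. These are the equivalence of optimization and separation, convex minimization with a membership oracle, rounding into a polyhedron by simultaneous Diophantine approximation, and the decomposition of a point of an implicitly given polytope into vertices. Further estimates control the errors between these stages.

Other routes are available. Cox et al. [7] solve bilinear saddle point problems with linear optimization oracles by means of the accuracy certificates of Nemirovski et al. [14]. Halbey et al. [11, Sect. 2] recently used this approach to minimize a convex function over a set given by such an oracle. Followed by Carathéodory's theorem, theirs is the most direct route to the result that we know. It is stated for exact oracles and exact arithmetic, and its essential step is the theorem of [14], which constructs weights by a backward pass through a run of the ellipsoid method. Besançon and Kurtz [2] avoid ellipsoids by a Frank–Wolfe method, but they use projections onto $U$, and their bound grows like $1/\varepsilon^2$.

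In this paper, we prove the theorem of Buchheim and Kurtz without any cutting plane method, linear programming algorithm, or minimax theorem. We also drop their technical assumption that $\operatorname{conv}(X)$ is full-dimensional. The proof has two ingredients. Lemma 2 turns one call to each oracle into a vector that bounds the optimality gap. Lemma 3 finds a short convex combination of such vectors, with weights given by an explicit formula. The same weights then combine the solutions returned by the oracle.

Both ingredients build on earlier work. The vector in Lemma 2 is a homogenized form of the saddle point field in [7, Sects. 2.5–2.6] and [11], and distant queries are cut off as in [14]. The statement of Lemma 3 is also essentially known: Dadush et al. [9], following Burrell and Todd [4], extract such approximate Farkas certificates from cutting plane and rescaling methods. Our contribution is its short proof. We use the recursion of the second-order perceptron of Cesa-Bianchi et al. [5], normalize each step in the current metric as rescaling algorithms do [8, 13], and finish with a correction related to the projections of Chubanov [6]. What we have not found in the literature is that, for a suitable step length, a single such correction already yields the certificate. The price of this simplicity is one more logarithmic factor in the number of oracle calls than in [11].

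## 2 Preliminaries

Throughout, $n\ge1$, and $X\subseteq\{0,1\}^n$ is non-empty and given by an oracle that solves (M) for every $c\in\mathbb Q^n$. For a scenario $u=(c,c_0)$ we write $u(x):=c^\top x+c_0$, and for a non-empty set $S\subseteq X$ we put

$$\operatorname{val}(S):=\sup_{u\in U}\ \min_{x\in S}\ u(x).$$

Problem (M³) asks for a set $S$ of at most $k$ solutions that minimizes $\operatorname{val}(S)$. Clearly $\operatorname{val}(X)\le\operatorname{val}(S)$ for all $S$. To solve (M³) up to $\varepsilon$ for every $k\ge n+1$, it thus suffices to find $S\subseteq X$ with

$$|S|\le n+1\quad\text{and}\quad \operatorname{val}(S)\le\operatorname{val}(X)+\varepsilon. \tag{1}$$

We denote the Euclidean norm by $\|\cdot\|$. For a positive definite matrix $A$ and vectors $a,v$, we use the standard relations

$$v^\top(A+aa^\top)^{-1}v\le v^\top A^{-1}v,\qquad \det(A+aa^\top)=(1+a^\top A^{-1}a)\det A. \tag{2}$$

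The only algorithmic fact needed for the main theorem is that Gaussian elimination solves rational linear equations in polynomial time [15, Chap. 3]. In particular, the textbook proof of Carathéodory's theorem is efficient when the points are listed explicitly. We recall it for completeness.

**Lemma 1** *Given $x^{(1)},\dots,x^{(T)}\in\{0,1\}^n$ and the rational coefficients of a convex combination $\bar x=\sum_t\lambda_tx^{(t)}$, one can select in polynomial time at most $n+1$ of these points whose convex hull contains $\bar x$.*

*Proof* For $t=1,\dots,T$, we write $b_t:=\sum_{j\le t}\lambda_j(x^{(j)},1)$ as a non-negative combination of linearly independent vectors $(x^{(j)},1)$. If adding the next term creates a linear dependence, this dependence is unique up to scaling. Subtract a multiple of it from the coefficients so that they stay non-negative and one in its support is zero. Deleting the corresponding vector restores independence.

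After each step, the coefficients are the unique solution of a system with a 0/1 matrix and right-hand side $b_t$, so they have polynomial length. At the end, at most $n+1$ vectors remain, and the last coordinate shows that their coefficients sum to one. □

## 3 Complexity for $k\ge n+1$

We prove the main theorem in Sect. 3.1. The exact result for polyhedra is deduced from it in Sect. 3.2.

### 3.1 General convex uncertainty

Our assumptions on $U$ are those of [3]. The set is non-empty and convex, and $\|u\|\le M$ for all $u\in U$, where we may take the given bound $M$ to be a positive integer. For $y\in\mathbb Q^n$ and rational $\delta>0$, a weak optimization oracle returns, in polynomial time, a rational $u\in U$ with $u(y)\ge u'(y)-\delta$ for all $u'\in U$.

**Theorem 1** *Let $X$ and $U$ be as above and let $\varepsilon\in(0,1)\cap\mathbb Q$. A set $S\subseteq X$ satisfying (1) can be computed in oracle-polynomial time in $n$, $\log M$ and $\log(1/\varepsilon)$, with $O(n^2\log^2(2nM/\varepsilon))$ calls to each oracle. This solves Problem (M³) up to an additive error of $\varepsilon$ for every $k\ge n+1$.*

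By rounding down, we may assume that $\varepsilon$ is a power of $1/2$. We prepare the proof with two lemmas.

**Lemma 2** *Let $d=2n+1$. Given $w\in\mathbb Q^d$, one can compute in polynomial time, with one call to each oracle, $x\in X$, $u\in U$ and $g\in\mathbb Q^d$ such that $w^\top g\le0$, $\|g\|_\infty\le4dM^2$, and*

$$u'(x)-u(x')\le g^\top(x',c',1)+\tfrac\varepsilon2\qquad\text{for all }x'\in X,\ u'=(c',c_0')\in U. \tag{3}$$

*Proof* First suppose that $|w_i|<2Mw_d$ for all $i<d$. Then $w=w_d\,(y,p,1)$ for some $y,p\in[-2M,2M]^n$. Let $x$ minimize $p^\top x$ over $X$, let $u=(c,c_0)$ maximize $u(y)$ over $U$ up to $\varepsilon/2$, and set

$$g:=(p-c,\ x-y,\ c^\top y-p^\top x).$$

Then $g^\top(y,p,1)=0$ and $\|g\|_\infty\le4nM^2$. Moreover,

$$g^\top(x',c',1)=\bigl[u'(x)-u(x')\bigr]+p^\top(x'-x)+\bigl[u(y)-u'(y)\bigr].$$

The second term is non-negative and the third is at least $-\varepsilon/2$, which gives (3).

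Otherwise, $\sigma w_i\ge2Mw_d$ for some $i<d$ and $\sigma\in\{-1,1\}$. Obtain any $x\in X$ and $u\in U$ from the oracles, and set $g:=2d\,(2Me_d-\sigma e_i)$, where $e_j$ is the $j$th unit vector. Then $w^\top g\le0$ and $\|g\|_\infty=4dM$. Since $\|(x',c',1)\|_\infty\le M$, we have

$$g^\top(x',c',1)\ge2dM\ge2(n+1)M\ge u'(x)-u(x').\qquad\square$$

The second lemma is the core of the proof. It does not involve $X$ or $U$.

**Lemma 3** *Let $d$ and $R$ be positive integers. Suppose that a procedure answers every query $w\in\mathbb Q^d$ with a vector $h\in\mathbb Z^d$ such that $w^\top h\le0$ and $\|h\|\le R$. Then Algorithm 1 finds a convex combination of answers that has norm at most $1$. It makes $O(d^2\log^2(2dR))$ queries and runs in oracle-polynomial time in $d$ and $\log R$.*

---

**Algorithm 1** Computing a short convex combination

**Input:** $d$, $R$, and a procedure as in Lemma 3
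**Output:** coefficients $\lambda_t$ of a convex combination of the answers $h^{(t)}$

1. Let $N$ be the least positive integer with $2^N>(1+2NR^2)^{8d}$. Set $T:=N^2$, $A_0:=I$ and $s_0:=0$.
2. For $t=1,\dots,T$:
   - Let $h^{(t)}$ be the answer to the query $A_{t-1}^{-1}s_{t-1}$. If $h^{(t)}=0$, give it weight one and stop.
   - Set $a_t:=\mu_th^{(t)}$, with $\mu_t\in\{2^j\mid j\in\mathbb Z\}$ chosen such that $\frac1{8N}<a_t^\top A_{t-1}^{-1}a_t\le\frac1{2N}$.
   - Set $A_t:=A_{t-1}+a_ta_t^\top$ and $s_t:=s_{t-1}+a_t$.
3. Set $w:=A_T^{-1}s_T$ and $\nu_t:=(1-a_t^\top w)\,\mu_t$. Return $\lambda_t:=\nu_t/\sum_j\nu_j$ for $t=1,\dots,T$.

---

*Proof* We have $N=O(d\log(2dR))$, which bounds the number of queries. Assume that no answer is zero. Then each $\mu_t$ exists, since doubling it multiplies $a_t^\top A_{t-1}^{-1}a_t$ by four. The equation $A_Tw=s_T$ reads $w+\sum_t(a_t^\top w)a_t=\sum_ta_t$, that is,

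$$w=\sum_{t=1}^T\nu_th^{(t)}. \tag{4}$$

We show that $w$ is short, while the $\nu_t$ are positive and have a large sum.

The procedure guarantees $a_t^\top A_{t-1}^{-1}s_{t-1}\le0$. Together with (2), this gives

$$s_t^\top A_t^{-1}s_t\le(s_{t-1}+a_t)^\top A_{t-1}^{-1}(s_{t-1}+a_t)\le s_{t-1}^\top A_{t-1}^{-1}s_{t-1}+\frac1{2N}.$$

Summing over the $N^2$ steps, we obtain

$$\|w\|^2\le w^\top A_Tw=s_T^\top A_T^{-1}s_T\le\frac N2. \tag{5}$$

By the Cauchy–Schwarz inequality, (2) and (5),

$$(a_t^\top w)^2\le(a_t^\top A_T^{-1}a_t)(w^\top A_Tw)\le\frac1{2N}\cdot\frac N2=\frac14,$$

so that $\nu_t\ge\mu_t/2>0$.

Now let $m:=\sum_t\mu_t$. All eigenvalues of $A_T$ are at most $1+\sum_t\|a_t\|^2\le1+m^2R^2$. From (2), the inequality $(1+\frac1{8N})^{8N}\ge2$, and the choice of $N$, we get

$$(1+m^2R^2)^d\ge\det A_T\ge\Bigl(1+\frac1{8N}\Bigr)^{N^2}\ge2^{N/8}>(1+2NR^2)^d.$$

Hence $m^2>2N$, and $\sum_t\nu_t\ge m/2>\sqrt{N/2}\ge\|w\|$. Dividing (4) by $\sum_t\nu_t$ yields $\|\sum_t\lambda_th^{(t)}\|\le1$.

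It remains to bound the encoding lengths, and the following applies equally to a run that stops early. The eigenvalues of each $A_t$ are at least one, and therefore at most $\det A_t\le(1+\frac1{2N})^{N^2}\le2^N$. A non-zero answer satisfies $1\le\|h^{(t)}\|\le R$, so

$$2^{-N}\le(h^{(t)})^\top A_{t-1}^{-1}h^{(t)}\le R^2.$$

As $8NR^2\le2^N$, it follows that $2^{-N}\le\mu_t\le2^N$. Thus $\mu_t$ is found among $2N+1$ candidates, and $2^Na_t$ is an integer vector of norm at most $4^NR$. All entries of $A_t$ and $s_t$ therefore have $O(N)$ bits. The queries and the output are computed from these data in polynomial time by Gaussian elimination. □

*Proof (of Theorem 1)* Let $d:=2n+1$ and $K:=\lceil4dM/\varepsilon\rceil$. Given a query $w\in\mathbb Q^d$, compute $(x,u,g)$ by Lemma 2 and answer with the integer vector $h$ defined by

$$h_i:=\lfloor Kg_i\rfloor\ \text{ if }w_i\ge0,\qquad h_i:=\lceil Kg_i\rceil\ \text{ if }w_i<0.$$

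Then $w^\top h\le Kw^\top g\le0$ and $\|h\|\le R:=4d^2M^2K$. So Lemma 3 applies, within the claimed bounds on time and oracle calls. Let $\bar x,\bar u,\bar g,\bar h$ be the averages of the vectors $x,u,g,h$ over all queries, with the weights $\lambda_t$ it returns. By convexity, $\bar u\in U$.

Since $\|\bar h\|\le1$ and $\|K\bar g-\bar h\|_\infty\le1$, we have $\|\bar g\|_\infty\le2/K$. Averaging (3) thus gives

$$u'(\bar x)-\bar u(x')\le\frac{2dM}K+\frac\varepsilon2\le\varepsilon\qquad\text{for all }x'\in X,\ u'\in U.$$

Use Lemma 1 to select $S\subseteq X$ with $|S|\le n+1$ and $\bar x\in\operatorname{conv}(S)$. For every $u'\in U$,

$$\min_{x\in S}u'(x)\le u'(\bar x)\le\min_{x'\in X}\bar u(x')+\varepsilon\le\operatorname{val}(X)+\varepsilon.$$

Taking the supremum over $u'$ proves (1). □

### 3.2 Polyhedral uncertainty

For polyhedra, which may be unbounded, Buchheim and Kurtz obtain an exact solution by a separate argument [3, Theorem 2]. This result also follows from Theorem 1.

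Only here do we use linear programming, through two standard facts [15, Chaps. 10 and 13]. First, explicitly given rational linear programs can be solved in polynomial time. Second, a rational linear program with finite optimum has an optimal solution whose length is polynomially bounded in the number of variables and the largest length of a coefficient, whatever the number of constraints.

**Corollary 1** *Let $U=\{u\in\mathbb R^{n+1}\mid Bu\le b\}$ be non-empty, with $B$ and $b$ rational, and let $k\ge n+1$. Given an oracle for (M), an optimal solution of (M³) can be computed in oracle-polynomial time in $n$ and the encoding length of $(B,b)$.*

*Proof* For every non-empty $S\subseteq X$, the number $\operatorname{val}(S)$ is the value of the linear program

$$\max\{\zeta\mid Bu\le b,\ \zeta\le u(x)\text{ for all }x\in S\}.$$

By the second fact, we can compute a positive integer $Q$ of polynomial length such that every finite $\operatorname{val}(S)$ is a fraction whose numerator and denominator are at most $Q$ in absolute value. Apply the same fact, with zero objective, to the feasible systems

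$$Bu\le b,\qquad u(x)\ge\min\{\operatorname{val}(S),Q+1\}\quad\text{for all }x\in S.$$

This gives a positive integer $L$ of polynomial length, independent of $S$, such that each of these systems has a solution in $U':=U\cap[-L,L]^{n+1}$.

Linear programming provides an oracle for $U'$, so we may apply Theorem 1 to $U'$ with $M=(n+1)L$ and $\varepsilon=1/(2Q^2)$. Write $\operatorname{val}'$ for values with respect to $U'$. The resulting set $S$ satisfies

$$\min\{\operatorname{val}(S),Q+1\}\le\operatorname{val}'(S)\le\operatorname{val}'(X)+\varepsilon\le\operatorname{val}(X)+\varepsilon.$$

If $\operatorname{val}(X)=\infty$, every feasible solution of (M³) is optimal. Otherwise the right-hand side is less than $Q+1$, so $\operatorname{val}(X)\le\operatorname{val}(S)\le\operatorname{val}(X)+\varepsilon$. Distinct fractions with denominators at most $Q$ differ by at least $1/Q^2$, and hence $\operatorname{val}(S)=\operatorname{val}(X)$. □
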